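\documentclass[10pt]{amsart}
\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\1{\mathbf{1}}
\def\E{{\textnormal E}}
\def\P{{\textnormal P}}
\def\R{{\mathbb R}}
\def\W{{\mathcal W}}
\def\cN{{\mathcal N}}

\begin{document}
\title{Sharp weights for time-dependent uniform quantile processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a uniform process $\{X_t:t\in E\}$, Yang gave conditions under which the time dependent empirical process satisfies the CLT with a weight $w$. At a single time, the quantile process admits the same weights as the empirical process. We show that uniformly in time this fails in both directions. Our weights are continuous and symmetric, with $w(x)$ non-increasing and $xw(x)^2$ non-decreasing near $0$. If $w$ passes the Chibisov--O'Reilly test, then the empirical CLT with weight $w$ implies the quantile CLT with weight $v$, for every uniform process, if and only if $v(x^2w(x)^2)=O(w(x))$ as $x\to0$. The counterexamples satisfy Yang's WL-condition and envelope condition. In particular, a power weight of exponent $p\in(0,1/2)$ has to be replaced by one of exponent $p/(2-2p)$. For the copula of any sample continuous Gaussian process of unit variance that satisfies the unweighted CLT, we determine the weights admitted by the quantile process. For Brownian motion on $[1,2]$ the condition is $\sqrt x\,v(x)\log\log(1/x)\to0$, and it allows weights for which the empirical CLT fails.
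\end{abstract}
\maketitle

\section{Introduction}

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. The Chibisov--O'Reilly theorem describes, by an integral test, the weights with which their empirical process converges to the weighted Brownian bridge. The theorem has a second half: the uniform quantile process converges with exactly the same weights; see \cite{Chi}, \cite{Ore}, \cite{CCHM}. Kuelbs, Kurtz and Zinn \cite{KKZ} replaced the $U_i$ by independent copies of a stochastic process and proved an unweighted central limit theorem (CLT) that is uniform in time. A weighted CLT for tail empirical processes is in \cite{EL}. Yang \cite{Yang} obtained a time dependent version of the first half of the Chibisov--O'Reilly theorem. If $X_1,X_2,\dots$ are independent copies of a process on $E$ with uniform marginals, then, under a WL-condition, an envelope condition and some regularity of $w$, the process
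\[
w(x)\,n^{-1/2}\sum_{i\le n}(\1_{X_i(t)\le x}-x),\qquad t\in E,\quad 0<x<1,
\]
converges weakly. For the copula of Brownian motion on $[1,2]$, Yang verified these conditions for regularly varying weights of index $-p$, $0<p<1/2$. Time dependent quantiles were studied in \cite{Swa}, \cite{KZ} and \cite{KM}, either without a weight or for levels in a compact subinterval of $(0,1)$.

We determine how far Yang's theorem extends to the second half. The same question arises for the empirical process itself when the marginals are unknown, since the weight is then evaluated at the empirical distribution function. For weights with the monotonicity properties used in \cite{Yang}, the best weight $v$ that the quantile process inherits from $w$ is given by
\[
v\bigl(x^2w(x)^2\bigr)=w(x).
\]
For every weight of larger order we construct a counterexample that satisfies the WL-condition and the envelope condition. For instance, $x^{-1/4}$ becomes $x^{-1/6}$, and $w$ itself is always inherited only when $w(x^2)=O(w(x))$.

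A particular process may do much better. For Gaussian copulas satisfying the unweighted CLT, we give a necessary and sufficient condition on $v$. Besides the size of the Gaussian limit, it involves the number of excursion sets needed to cover $E$. In Yang's Brownian example the condition is $\sqrt x\,v(x)\log\log(1/x)\to0$. This is strictly stronger than the Chibisov--O'Reilly test, and strictly weaker than what the empirical process requires.

Section~\ref{s:pre} fixes the notation and states the results that we quote. Section~\ref{s:main} contains the main theorem and the counterexample. Gaussian copulas are treated in Section~\ref{s:gauss}, and the Brownian example in Section~\ref{s:ex}.

\section{Preliminaries}\label{s:pre}

A \emph{uniform process} is a process $X=\{X_t:t\in E\}$ with values in $(0,1)$ such that each $X_t$ is uniformly distributed. For independent copies $X_1,X_2,\dots$ of $X$, put
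\[
F_n(t,x)=\frac1n\sum_{i\le n}\1_{X_i(t)\le x},\qquad Q_n(t,y)=\inf\{x:F_n(t,x)\ge y\}.
\]
The empirical process and the quantile process are
\[
\alpha_n(t,x)=\sqrt n\,(F_n(t,x)-x),\qquad
\beta_n(t,y)=\sqrt n\,(y-Q_n(t,y))\,\1_{\frac1{n+1}\le y\le \frac n{n+1}}.
\]
The truncation in $\beta_n$ is the customary one; without it no unbounded weight is possible. We say that a sequence of processes \emph{converges} if it converges weakly in $\ell^\infty(E\times(0,1))$ to a Radon limit, outer expectations being used as in \cite{VW}. The supremum norm is written $\|\cdot\|$, and $G$ is the centered Gaussian process with the covariance of $\alpha_1$.

\begin{definition}
$\W$ is the class of continuous functions $w:(0,1)\to(0,\infty)$, symmetric about $1/2$, such that near $0$ the function $w(x)$ is non-increasing and $xw(x)^2$ is non-decreasing.
\end{definition}

Changing a weight on a compact subinterval of $(0,1)$ affects none of our statements. We therefore specify weights by a formula near $0$, and in proofs we assume that both monotonicity properties hold on $(0,1/2]$. The Chibisov--O'Reilly test is
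\begin{equation}\label{eq:CO}
\int_0^{1/2}s^{-1}\exp\bigl[-c/(sw(s)^2)\bigr]\,ds<\infty\quad\text{for all }c>0.
\end{equation}
For $w\in\W$ it is equivalent to
\begin{equation}\label{eq:CO2}
xw(x)^2\log\log(1/x)\to0\quad\text{as }x\to0.
\end{equation}
Indeed, \eqref{eq:CO2} clearly gives \eqref{eq:CO}. For the converse, note that the integral over $[x,\sqrt x]$ is at least $\frac12\log(1/x)\exp[-c/(xw(x)^2)]$.

\begin{theorem}[\cite{Chi}, \cite{Ore}; see \cite{AGOZ}, Example 4.9]\label{thm:CO}
If $w\in\W$ satisfies \eqref{eq:CO}, then $w\alpha_n$ converges when $E$ is a single point, and hence when $E$ is finite.
\end{theorem}

A \emph{continuous Gaussian distance} on $E$ is the $L_2$ distance $\rho$ of a centered Gaussian process whose paths are bounded and uniformly $\rho$-continuous.

\begin{theorem}[\cite{KKZ}, Theorem 3]\label{thm:KKZ}
Let $X$ be a uniform process. Suppose there are a constant $L$ and a continuous Gaussian distance $\rho$ such that
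\[
\P^*\Bigl(\sup_{s:\rho(s,t)\le\varepsilon}|X_s-X_t|>\varepsilon^2\Bigr)\le L\varepsilon^2\qquad(t\in E,\ \varepsilon>0).
\]
Then $\alpha_n$ converges.
\end{theorem}

\begin{definition}[\cite{Yang}]
The pair $(X;w)$ satisfies the \emph{WL-condition} if there are a constant $L$ and a continuous Gaussian distance $\rho$ such that, for all $t\in E$, $\varepsilon>0$ and $0<x<1$, each of the events
\[
\{\exists s:\rho(s,t)\le\varepsilon,\ X_t\le x<X_s\},\qquad
\{\exists s:\rho(s,t)\le\varepsilon,\ X_s\le x<X_t\}
\]
has outer probability at most $L\varepsilon^2/w(x)^2$. It satisfies the \emph{envelope condition} if $\lambda^2\P^*(\sup_tw(X_t)>\lambda)\to0$ as $\lambda\to\infty$.
\end{definition}

The main theorem of \cite{Yang} states that these two conditions imply the convergence of $w\alpha_n$, provided that $w\in\W$ is regularly varying at $0$ and satisfies \eqref{eq:CO}. Our proofs do not use it.

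For a function $f$ on $E\times(0,1)$, let
\[
\|f\|_\delta=\sup\{|f(t,x)|:t\in E,\ \min(x,1-x)<\delta\}.
\]
We call a sequence of processes $f_n$ \emph{negligible at the ends} if
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\P^*(\|f_n\|_\delta>\eta)=0\quad\text{for all }\eta>0 .
\]

\begin{lemma}\label{lem:red}
Let $X$ be a uniform process, let $v\in\W$, and let $(\xi_n)$ be either $(\alpha_n)$ or $(\beta_n)$. Then $v\xi_n$ converges if and only if $\alpha_n$ converges and $v\xi_n$ is negligible at the ends. In this case the limit is $vG$, the weight $v$ satisfies \eqref{eq:CO2}, and $\E\|vG\|_\delta\to0$ as $\delta\to0$.
\end{lemma}

This is a variant of Vervaat's lemma \cite{Ver}, whose time dependent form is due to Kuelbs and Zinn \cite{KZ}. We prove it in the appendix.

If $\tilde\alpha_n$ and $\tilde\beta_n$ are built from $1-X$, then for $x,y<1/2$ we have $\alpha_n(t,1-x)=-\tilde\alpha_n(t,x-)$ and $\beta_n(t,1-y)=-\tilde\beta_n(t,y+)$. Since weights are continuous and symmetric, it will be enough to estimate the processes near $0$.

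From now on $C$ and $c$ denote positive constants, which are universal unless we say otherwise, and $a\asymp b$ means $cb\le a\le Cb$. For a pseudometric space $(T,e)$, let $N(T,e,r)$ be the covering number and let
\[
\gamma_2(T,e)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(t).
\]
The infimum runs over increasing sequences of partitions $\mathcal A_k$ with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, and $A_k(t)$ is the cell containing $t$. We use the following facts from \cite[Chapters 1 and 2]{TGC}. The functional $\gamma_2$ is monotone in $T$ and in $e$, and homogeneous in $e$. Up to a universal factor, it is subadditive in $e$ and equal to its supremum over finite subsets of $T$. It satisfies
\begin{equation}\label{eq:entropy}
c\sup_{r>0}r\sqrt{\log N(T,e,r)}\le\gamma_2(T,e)\le C\int_0^\infty\sqrt{\log N(T,e,r)}\,dr .
\end{equation}

\begin{theorem}[Fernique, Talagrand]\label{thm:MM}
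\begin{enumerate}[\textup{(}i\textup{)}]
\item If $Z$ is a separable centered Gaussian process on $T$ with $L_2$ distance $e$, then $\E\sup_tZ_t\asymp\gamma_2(T,e)$.
\item For every finite pseudometric space $(T,e)$ there is a finite rooted tree, whose leaves are distinct points of $T$, with the following properties. Each internal node $A$ has $N_A\ge2$ children and carries a number $r_A>0$. Two leaves whose last common ancestor is $A$ are at distance at least $r_A$. If $B$ is an internal child of $A$, then $r_B\le r_A/4$. Along every branch,
\[
\sum_A r_A\sqrt{\log N_A}\ge c\,\gamma_2(T,e).
\]
\end{enumerate}
\end{theorem}

For (i), see \cite[Theorem 2.1.1]{TGC}. Part (ii) is the description of $\gamma_2$ by separated trees in \cite[Section 3.1]{ULB}; see also \cite{BDOS}.

\begin{theorem}[Talagrand]\label{thm:emp}
Let $\mathcal C$ be a countable class of measurable sets of probability at most $p$ under a law $P$. Let $\zeta_i$ be independent with law $P$, and put $D=\sup_{S\in\mathcal C}|\sum_{i\le n}(\1_S(\zeta_i)-P(S))|$.
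\begin{enumerate}[\textup{(}i\textup{)}]
\item If $\mathcal C$ is finite, then $\E D\le C\bigl(\sqrt n\,\gamma_2(\mathcal C,L_2(P))+\sqrt{np}+\log|\mathcal C|\bigr)$.
\item For $\lambda>0$, $\P(D\ge2\E D+\sqrt{2np\lambda}+2\lambda)\le e^{-\lambda}$.
\end{enumerate}
\end{theorem}

Part (i) is \cite[Theorem 1.2.7]{TGC} combined with Bernstein's inequality. Part (ii) follows from Bousquet's form \cite{Bou} of Talagrand's concentration inequality. Finally, we need a special case of Gordon's inequality.

\begin{theorem}[\cite{Gor}]\label{thm:gordon}
Let $Y,Y'$ be centered Gaussian processes of unit variance on a finite set $T$, with $\E Y_sY_t\le\E Y'_sY'_t$ for all $s,t$. Then for independent copies $Y_i$ and $Y_i'$, and every $u\in\R$,
\[
\P\Bigl(\min_{t\in T}\max_{i\le n}Y_i(t)<u\Bigr)\ge\P\Bigl(\min_{t\in T}\max_{i\le n}Y'_i(t)<u\Bigr).
\]
\end{theorem}

\section{Weak convergence of the time dependent weighted quantile process}\label{s:main}

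Our main result identifies the weights that pass from the empirical process to the quantile process.

\begin{theorem}\label{thm:main}
Let $w,v\in\W$, and let $w$ satisfy \eqref{eq:CO}. The following are equivalent.
\begin{enumerate}[\textup{(}i\textup{)}]
\item As $x\to0$,
\begin{equation}\label{eq:main}
v\bigl(x^2w(x)^2\bigr)=O(w(x)).
\end{equation}
\item For every uniform process, the convergence of $w\alpha_n$ implies that of $v\beta_n$.
\item The sequence $\|v\beta_n\|$ is bounded in probability whenever $X$ is a uniform process on a countable set, $w\alpha_n$ converges, and $(X;w)$ satisfies the WL-condition and the envelope condition.
\end{enumerate}
\end{theorem}

\begin{remark}
(1) If $w$ fails \eqref{eq:CO}, then $w\alpha_n$ never converges, by Lemma~\ref{lem:red}.

(2) The reason for \eqref{eq:main} is the following. A bound $w|\alpha_n|\le1$ allows the interval $(0,x]$ to contain no observation at some time $t$, as long as $\sqrt n\,xw(x)\le1$. At such a time, the quantile of order $1/n\approx x^2w(x)^2$ is wrong by about $x$.
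\end{remark}

We first draw two consequences, and prove the theorem at the end of the section. Throughout the section,
\[
\kappa(x)=xw(x)^2 .
\]
This function is non-decreasing on $(0,1/2]$, tends to $0$ at $0$, and satisfies $\kappa(2x)\le2\kappa(x)$ for $x\le1/4$.

\begin{corollary}\label{cor:power}
\begin{enumerate}[\textup{(}i\textup{)}]
\item Let $w(x)=x^{-p}$ with $0<p<1/2$, and put $q_0=p/(2-2p)$. If $w\alpha_n$ converges, then $v\beta_n$ converges for $v(x)=x^{-q_0}$. There is a uniform process satisfying all the hypotheses of Yang's theorem for $w$ such that, for every $q>q_0$, the sequence $\|v\beta_n\|$ with $v(x)=x^{-q}$ is unbounded in probability.
\item Let $w\in\W$ satisfy \eqref{eq:CO}. The statements of Theorem~\ref{thm:main} hold with $v=w$ if and only if $w(x^2)=O(w(x))$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply the theorem to $x^{-q_0}$ and to $x^{-q_0}\log(1/x)$.

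In the proof of (ii), constants depend on $w$. Since $x^2w(x)^2\ge cx^2$, we have $w(x^2w(x)^2)\le Cw(x^2)$, which gives one implication. Conversely, suppose that $w(x\kappa(x))\le Aw(x)$ for $x\le z_0$, where $A\ge1$ and $A^2\kappa(z_0)\le1/2$. Put $z_{k+1}=z_k\kappa(z_k)$. Then $w(z_k)\le A^kw(z_0)$ and $\kappa(z_{k+1})\le A^2\kappa(z_k)^2$. Hence $z_{k+1}\le\kappa(z_k)\le2^{-2^k}$, and $w(x)$ is bounded by a power of $\log(1/x)$ near $0$. It follows that $x\kappa(x)\le x^{3/2}$ for small $x$. Thus $w(x^{3/2})\le Aw(x)$, and so $w(x^2)\le A^2w(x)$.
\end{proof}

The next corollary concerns the empirical process with an estimated weight,
\[
\hat\alpha_n(t,x)=v(F_n(t,x))\,\alpha_n(t,x)\quad\text{if }0<F_n(t,x)<1,
\]
with $\hat\alpha_n(t,x)=0$ otherwise.

\begin{corollary}\label{cor:plug}
Let $v\in\W$. If $v\beta_n$ converges, then so does $\hat\alpha_n$. For $w$ as in Theorem~\ref{thm:main}, the convergence of $w\alpha_n$ implies that of $\hat\alpha_n$ for every uniform process if and only if \eqref{eq:main} holds.
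\end{corollary}

\begin{proof}
Suppose that $v\beta_n$ converges. By Lemma~\ref{lem:red}, so does $\alpha_n$. Hence $F_n(t,x)-x\to0$ uniformly, and $\hat\alpha_n-v\alpha_n\to0$ uniformly on each set $E\times[\delta,1-\delta]$, in outer probability. If $y=F_n(t,x)\in(0,1)$, then $\beta_n(t,y+)\le\alpha_n(t,x)\le\beta_n(t,y)$. Therefore $\|\hat\alpha_n\|_\delta\le\|v\beta_n\|_{2\delta}$ whenever $\|\alpha_n\|\le\delta\sqrt n$. So $\hat\alpha_n$ is negligible at the ends, and it converges.

The sufficiency of \eqref{eq:main} now follows from Theorem~\ref{thm:main}. For necessity, take the process of Proposition~\ref{prop:example} below. Its parameter set is countable, so almost surely there are no ties, and $\hat\alpha_n(t,Q_n(t,1/n))=v(1/n)\beta_n(t,1/n)$ for all $t$ and $n\ge2$.
\end{proof}

\subsection{Inversion}

\begin{lemma}\label{lem:inv}
Let $w,v$ be as in Theorem~\ref{thm:main}, and assume \eqref{eq:main}. There are $A\ge1$ and $\delta_0>0$ such that, for $0<\eta\le1/3$, $0<\delta\le\delta_0$ and $n\ge n_0(\delta)$,
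\[
\|w\alpha_n\|_{2\delta}<\eta/A\quad\text{implies}\quad\|v\beta_n\|_\delta\le\eta .
\]
\end{lemma}

\begin{proof}
Choose $A\ge1$ and $\delta_0\le1/4$ so that $v(x\kappa(x))\le Aw(x)$ and $\kappa(x)\le1/(4A^2)$ for $x\le2\delta_0$. For $0<x,y\le2\delta_0$ we claim that
\begin{equation}\label{eq:claim}
x\le\sqrt y/v(y)\quad\text{implies}\quad v(y)\le Aw(x).
\end{equation}
This is clear if $v(y)\le w(x)$. Otherwise $x\kappa(x)\le x^2v(y)^2\le y$, and so $v(y)\le v(x\kappa(x))\le Aw(x)$.

Let $1/(n+1)\le y<\delta$ and $h=\eta/(\sqrt n\,v(y))$. Since $v\ge v(1/2)$, we have $h<\delta$ for $n\ge n_0(\delta)$. From $v(y)\le v(y\kappa(y))\le Aw(y)$ we get $\sqrt y\,v(y)\le1/2$, that is, $y\le\sqrt y/(2v(y))$. From $1/n\le2y$ we get $h\le\sqrt y/(2v(y))$. Thus \eqref{eq:claim} applies to $x=y+h$, and to $x=y-h$ if this number is positive. For these $x$ and every $t$,
\[
|F_n(t,x)-x|<\frac{\eta}{A\sqrt n\,w(x)}\le h .
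\]
Hence $F_n(t,y-h)<y<F_n(t,y+h)$, which gives $|Q_n(t,y)-y|\le h$. The other end is handled by passing to $1-X$.
\end{proof}

\subsection{The counterexample}

\begin{proposition}\label{prop:example}
Let $w,v$ be as in Theorem~\ref{thm:main}, and suppose that \eqref{eq:main} fails. There is a uniform process $X$ on a countable set such that $(X;w)$ satisfies the WL-condition and the envelope condition, $w\alpha_n$ converges, and, along some sequence $n_j\to\infty$,
\[
\sup_{t}\,v(1/n_j)\,|\beta_{n_j}(t,1/n_j)|\to\infty\quad\text{in probability}.
\]
\end{proposition}

\begin{proof}
Write $\alpha_n^U$ for the empirical process of independent uniform variables $U_1,\dots,U_n$. We choose $1/8\ge x_1>x_2>\cdots$ so that, with $\kappa_j=\kappa(x_j)$ and $y_j=x_j\kappa_j$,
\begin{gather}
v(y_j)\ge8^jw(x_j),\label{eq:a}\\
\kappa_{j+1}\le\kappa_j/2,\qquad \sum_{k\ge0}\exp\bigl[-4^{-j}/\kappa(2^{-k}x_j)\bigr]\le e^{-j},\label{eq:b}\\
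\sup_n\P\Bigl(\sup_{x\le2x_j}w(x)|\alpha^U_n(x)|>2^{-j}\Bigr)\le2^{-j}.\label{eq:c}
\end{gather}
Since \eqref{eq:main} fails, \eqref{eq:a} holds for some arbitrarily small $x_j$. The other requirements hold as soon as each new point is small enough. For \eqref{eq:b}, compare the series with the integral \eqref{eq:CO}. For \eqref{eq:c}, use Theorem~\ref{thm:CO} and Lemma~\ref{lem:red} for large $n$, and the fact that $w(x)\alpha_n^U(x)\to0$ as $x\to0$ for each fixed $n$.

Put $m_j=4^{-j}/\kappa_j$. The term $k=0$ in \eqref{eq:b} shows that $m_j\ge j$. Let $E$ be the disjoint union of $\{0\}$ and of sets $E_j$, $j\ge1$, with $|E_j|=\lceil e^{m_j}\rceil$. Let $T_j$ exchange the intervals $(0,x_j]$ and $(x_j,2x_j]$ by translation, and fix the rest of $(0,1)$. Take a uniform variable $U$ and random signs $\epsilon_t$, all independent. Define $X_0=U$ and, for $t\in E_j$,
\[
X_t=\begin{cases}U&\text{if }\epsilon_t=1,\\ T_j(U)&\text{if }\epsilon_t=-1.\end{cases}
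\]
This is a uniform process. Its copies $X_i$ are built from $U_i$ and $\epsilon_{i,t}$.

\emph{The WL-condition.} Let $H_0=0$, and let $H_t=\sqrt{\kappa_j}\,g_t$ for $t\in E_j$, where the $g_t$ are independent standard normal variables. Then $\E\max_{t\in E_j}|H_t|\le C\sqrt{\kappa_jm_j}=C2^{-j}$, so these maxima tend to $0$ almost surely. For the $L_2$ distance $\rho$ of $H$, the set $E$ is compact and $0$ is its only limit point. Hence $\rho$ is a continuous Gaussian distance.

The event $A_j(x)=\{\1_{T_j(U)\le x}\ne\1_{U\le x}\}$ is empty if $x\ge2x_j$, and has probability at most $2x$ otherwise. Therefore
\begin{equation}\label{eq:Aj}
w(x)^2\,\P(A_j(x))\le2\min(\kappa(x),2\kappa_j).
\end{equation}
Given $\varepsilon$, let $J$ be the least index with $\kappa_J\le\varepsilon^2$. A ball of radius $\varepsilon$ is either a single point or a subset of $\{0\}\cup\bigcup_{j\ge J}E_j$. So both events in the WL-condition lie in $\bigcup_{j\ge J}A_j(x)$. By \eqref{eq:b} and \eqref{eq:Aj}, their probabilities are at most $8\varepsilon^2/w(x)^2$.

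\emph{The envelope condition.} By \eqref{eq:Aj} and dominated convergence, as $x\to0$,
\[
w(x)^2\,\P\bigl(\exists t:\min(X_t,1-X_t)<x\bigr)\le2\kappa(x)+2\sum_j\min(\kappa(x),2\kappa_j)\to0 .
\]
If $w$ is unbounded, take $\lambda=w(x)$ to obtain the envelope condition. If $w$ is bounded, the condition is trivial.

\emph{Convergence of $w\alpha_n$.} Fix $j$ and $n$, and let $V_i=T_j(U_i)$. Put
\[
S^U(t,x)=n^{-1/2}\sum_{i\le n}\epsilon_{i,t}\1_{U_i\le x},
\]
and define $\alpha_n^V$ and $S^V$ in the same way from the $V_i$. For $t\in E_j$,
\begin{equation}\label{eq:split}
\alpha_n(t,x)-\alpha_n(0,x)=\tfrac12\bigl(\alpha_n^V(x)-\alpha_n^U(x)\bigr)+\tfrac12\bigl(S^U(t,x)-S^V(t,x)\bigr),
\end{equation}
and this vanishes for $x\ge2x_j$. By Daniels' theorem \cite{Dan}, outside an event of probability $2^{-j}$ we have $\#\{i\le n:U_i\le x\}\le2^jnx$ for all $x$. Condition on such a sample. Let $\eta_j^2=2^{3-j}$ and $z=2^{-k}x_j$ with $k\ge0$. For $z<x\le2z$, the values $\sqrt n\,S^U(t,x)$ are partial sums of at most $2^{j+1}nz$ independent signs. By the maximal form of Hoeffding's inequality,
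\[
\P\Bigl(\sup_{z<x\le2z}w(x)|S^U(t,x)|>\eta_j\Bigm|U_1,\dots,U_n\Bigr)\le2\exp\bigl[-2\cdot4^{-j}/\kappa(z)\bigr].
\]
Since $|E_j|\le2\exp[4^{-j}/\kappa(z)]$, the sum of these bounds over $t\in E_j$ and $k\ge0$ is at most $4e^{-j}$, by \eqref{eq:b}. The same argument applies to $S^V$. With \eqref{eq:c} and \eqref{eq:split} we obtain, for all $n$,
\[
\P\Bigl(\max_{t\in E_j}\sup_xw(x)|\alpha_n(t,x)-\alpha_n(0,x)|>2^{-j}+\eta_j\Bigr)\le12\cdot2^{-j}.
\]
The right side is summable in $j$, and $w\alpha_n$ converges on finite subsets of $E$ by Theorem~\ref{thm:CO}. Hence $w\alpha_n$ is asymptotically tight, and it converges.

\emph{Divergence of $v\beta_n$.} Let $n=n_j=\lfloor m_j/(4x_j)\rfloor$, so that $m_j/8\le nx_j\le m_j/4$. The number $K$ of indices $i\le n$ with $U_i\le2x_j$ is binomial with mean at most $m_j/2$. Thus $\P(K>m_j)\to0$. Given the $U_i$, the events $\{\min_{i\le n}X_i(t)>x_j\}$, $t\in E_j$, are independent and have probability $2^{-K}$. If $K\le m_j$, the probability that none of them occurs is at most $\exp[-(e/2)^{m_j}]$. So, with probability tending to one, $Q_n(t,1/n)>x_j$ for some $t$.

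For large $j$ we have $y_j\le1/n\le x_j/2$. Since $yv(y)^2$ is non-decreasing, $v(1/n)\ge v(y_j)\sqrt{ny_j}$. For such a $t$, using $\sqrt{y_j}=x_jw(x_j)$ and \eqref{eq:a}, we get
\[
v(1/n)|\beta_n(t,1/n)|\ge\tfrac12v(y_j)\sqrt{y_j}\,nx_j\ge\tfrac1{16}8^j\kappa_jm_j=2^{j-4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i), and suppose that $w\alpha_n$ converges. By Lemma~\ref{lem:red}, $\alpha_n$ converges and $w\alpha_n$ is negligible at the ends. By Lemma~\ref{lem:inv}, $v\beta_n$ is negligible at the ends, and so it converges by Lemma~\ref{lem:red}. Thus (i) implies (ii). Clearly (ii) implies (iii). By Proposition~\ref{prop:example}, (iii) implies (i).
\end{proof}

\section{Gaussian copula processes}\label{s:gauss}

Let $\{Y_t:t\in E\}$ be a centered Gaussian process with $\E Y_t^2=1$ and $L_2$ distance $d$. We assume that its paths are bounded and uniformly $d$-continuous. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $X_t=\Phi(Y_t)$. For $0<x\le1/2$, put
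\begin{gather*}
d_x(s,t)=\min\bigl(1,\sqrt{\log(1/x)}\,d(s,t)\bigr),\\
\Gamma(x)=1+\gamma_2(E,d_x^{1/2}),\qquad \Lambda(x)=1+\gamma_2(E,d_x)^2 .
\end{gather*}

\begin{theorem}\label{thm:gauss}
Let $X$ be as above and $v\in\W$. Then $v\beta_n$ converges if and only if $\alpha_n$ converges and
\begin{equation}\label{eq:gauss}
\lim_{x\to0}\sqrt x\,v(x)\Bigl(\sqrt{\log\log(1/x)}+\Gamma(x)+\Lambda(x)\Bigr)=0 .
\end{equation}
\end{theorem}

\begin{remark}
The first term in \eqref{eq:gauss} is the Chibisov--O'Reilly test. The second measures the Gaussian limit at level $x$. The third comes from the extreme order statistics. Indeed, Propositions~\ref{prop:upper}(ii) and~\ref{prop:lower} show that the number of random sets $\{t:X_i(t)\le x\}$ needed to cover $E$ is of order $\Lambda(x)/x$.
\end{remark}

The functions $\Gamma$ and $\Lambda$ are non-increasing, and they change by a factor of at most $2$ when $x$ is replaced by $x^2$. Moreover $\Lambda\le\Gamma^2$. By Theorem~\ref{thm:MM}(i),
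\begin{equation}\label{eq:crude}
\Lambda(x)\le1+\gamma_2(E,d)^2\log(1/x)=O(\log(1/x)).
\end{equation}

Let $\Psi=1-\Phi$. Since $Y$ and $-Y$ have the same law, we may take $X_t=\Psi(Y_t)$ in the proofs, and we need only consider levels near $0$. We assume that $x\le x_0:=\Psi(4)$, and we write
\[
u=\Psi^{-1}(x),\qquad m=nx .
\]
Then $X_t\le x$ if and only if $Y_t\ge u$. We have $\phi(u)\asymp ux$ and $d_x\le\min(1,ud)\le2d_x$. We also use the standard bound
\begin{equation}\label{eq:tail}
\Psi(b)\le\Psi(u)e^{-(b^2-u^2)/2},\qquad b\ge u.
\end{equation}
By the continuity of the paths, the suprema below can be taken over countable sets.

\subsection{Upper bounds}

We approximate the sets $\{Y_t\ge a\}$ by a net and count the observations at which the approximation is wrong. This scheme is used in \cite{PV} and, for Gaussian distribution functions, by Bartl and Mendelson \cite{BM}. The estimate in \cite{BM} contains logarithmic factors that would hide the threshold \eqref{eq:gauss}, so we count in a different way.

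\begin{lemma}\label{lem:dist}
For $x\le x_0$ and $s,t\in E$, we have $\P(Y_s\ge u>Y_t)\asymp x\,d_x(s,t)$.
\end{lemma}

\begin{proof}
Write $d(s,t)=2\sin\vartheta$ with $0\le\vartheta\le\pi/2$, so that the correlation is $\cos2\vartheta$. The derivative of $\P(Y_s\ge u,Y_t\ge u)$ with respect to the correlation is the joint density at $(u,u)$; see \cite{Pla}. Integrating, we find
\[
\P(Y_s\ge u>Y_t)=\frac{e^{-u^2/2}}\pi\int_0^\vartheta e^{-u^2\tan^2\varphi/2}\,d\varphi\asymp\phi(u)\min(\vartheta,1/u).\qedhere
\]
\end{proof}

Let $J=\{a:x/2\le\Psi(a)\le x\}$. By \eqref{eq:tail}, $J\subset[u,u+1/u]$. For $(t,a)\in E\times J$, let $S_{t,a}$ be the set of paths $f$ with $f(t)\ge a$. Given $0<\theta\le1$, put
\[
r=\theta/u,\qquad\Lambda_\theta=1+\gamma_2\bigl(E,\min(1,d/r)\bigr)^2 .
\]
Let $\cN$ be the product of a smallest $r$-net of $(E,d)$ with the grid $J\cap(u+r\mathbb Z)$. By \eqref{eq:entropy},
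\begin{equation}\label{eq:net}
\log|\cN|\le C\Lambda_\theta+\log(2/\theta).
\end{equation}
To each $(s,b)\in E\times J$ assign a point $\pi(s,b)=(t,a)\in\cN$ with $d(s,t)\le r$ and $a\le b<a+r$. Define
\[
R=\sup_{(s,b)\in E\times J}\#\{i\le n:Y_i\in S_{s,b}\triangle S_{\pi(s,b)}\}.
\]

\begin{lemma}\label{lem:count}
There is a universal constant $C_1\ge1$ such that $\P^*(R\ge k)\le|\cN|e^{-k}$ for every integer $k\ge C_1\theta m+\Lambda_\theta$.
\end{lemma}

\begin{proof}
Fix $(t,a)\in\cN$. For $s$ with $d(s,t)\le r$, write $Y_s=\varrho_sY_t+Z_s$, where $\varrho_s=1-d(s,t)^2/2$. The process $Z$ is independent of $Y_t$. Its variances are at most $r^2$, and its $L_2$ distance is at most $d\le2r\min(1,d/r)$. By Theorem~\ref{thm:MM}(i), $\E\sup_sZ_s\le Cr\sqrt{\Lambda_\theta}$.

Let $\pi(s,b)=(t,a)$. We have
\[
Y_s-b=\varrho_s(Y_t-a)+Z_s+(\varrho_sa-b),\qquad|\varrho_sa-b|\le r+ar^2/2\le2r .
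\]
If $Y\in S_{s,b}\triangle S_{t,a}$, then exactly one of $Y_s-b$ and $Y_t-a$ is negative. Since $\varrho_s\ge1/2$, this forces $|Y_t-a|\le2|Z_s|+4r$. So if $Y_1,\dots,Y_k$ all lie in $S_{s,b}\triangle S_{t,a}$ for one such $(s,b)$, then
\begin{equation}\label{eq:event}
\sum_{i\le k}|Y_i(t)-a|\le2\Xi+4rk,\qquad\text{where }\Xi=\max_{\epsilon\in\{\pm1\}^k}\sup_s\sum_{i\le k}\epsilon_iZ_i(s).
\end{equation}
Put $\lambda=4/r\ge2a$. By Markov's inequality and independence, \eqref{eq:event} has probability at most
\[
e^{16k}\bigl(\E e^{-\lambda|Y_t-a|}\bigr)^k\,\E e^{2\lambda\Xi}.
\]
Since $\phi(a+z)\le\phi(a)e^{a|z|}$, we have $\E e^{-\lambda|Y_t-a|}\le r\phi(a)\le C\theta x$. For fixed signs, $\sum_i\epsilon_iZ_i$ has the law of $\sqrt kZ$. Gaussian concentration and $k\ge\Lambda_\theta$ therefore give
\[
\E e^{2\lambda\Xi}\le2^k\exp\Bigl(2\lambda\sqrt k\,\E\sup_sZ_s+2\lambda^2kr^2\Bigr)\le C^k .
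\]
So \eqref{eq:event} has probability at most $(C\theta x)^k$. Now sum over $\cN$ and over the at most $(en/k)^k$ sets of $k$ indices. This gives $\P^*(R\ge k)\le|\cN|(eC\theta m/k)^k$, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $x\le x_0$, and let
\[
D_n(x)=\sup\{n|F_n(t,z)-z|:t\in E,\ x/2\le z<x\}.
\]
\begin{enumerate}[\textup{(}i\textup{)}]
\item $\E D_n(x)\le C\bigl(\sqrt{nx}\,\Gamma(x)+\Lambda(x)\bigr)$.
\item There is a universal constant $C_2$ such that, if $nx\ge C_2\Lambda(x)$, then
\[
\P\bigl(\inf_tF_n(t,x)<x/4\bigr)\le2e^{-nx/16}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We may assume that $\Gamma=\Gamma(x)$ is finite. By Lemma~\ref{lem:dist}, for $a,b\in J$,
\[
\P(Y\in S_{s,b}\triangle S_{t,a})\le Cx\bigl(d_x(s,t)+u|a-b|\bigr).
\]
This is at most $C\theta x$ when $(t,a)=\pi(s,b)$. It also shows that, for the $L_2$ distance, the functional $\gamma_2$ of the class $\{S_{t,a}:(t,a)\in\cN\}$ is at most $C\sqrt x\,\Gamma$. Now $D_n(x)$ is bounded by the corresponding maximum over $\cN$, plus $R+C\theta m$. Theorem~\ref{thm:emp}(i), Lemma~\ref{lem:count} and \eqref{eq:net} yield
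\[
\E D_n(x)\le C\bigl(\sqrt m\,\Gamma+\theta m+\Lambda_\theta+\log(2/\theta)\bigr).
\]
If $m\le\Gamma^2$, take $\theta=1$, and note that $m\le\sqrt m\,\Gamma$ and $\Lambda_1\le4\Lambda(x)$. If $m>\Gamma^2$, take $\theta=\Gamma/\sqrt m$. The inequality $\min(1,ud/\theta)\le\theta^{-1/2}\min(1,ud)^{1/2}$ then gives $\Lambda_\theta+\log(2/\theta)\le C\Gamma^2/\theta=C\sqrt m\,\Gamma$.

(ii) Take $\theta=1/(8C_1)$. Then $\Lambda_\theta$ and $\log|\cN|$ are at most $C\Lambda(x)$, hence at most $m/16$ if $C_2$ is large. By Chernoff's bound, a given set $S_{t,u}$ contains fewer than $m/2$ observations with probability at most $e^{-m/8}$. By Lemma~\ref{lem:count}, $\P^*(R\ge m/4)\le|\cN|e^{-m/4}$. Each $\pi(s,u)$ has the form $(t,u)$. So, outside an event of probability $2|\cN|e^{-m/8}$, every set $S_{s,u}$ contains at least $m/4$ observations.
\end{proof}

\subsection{A lower bound}

As in Talagrand's first proof of the majorizing measure theorem \cite{Tal}, we compare $Y$ with a process indexed by a tree. Gordon's inequality takes the place of Slepian's.

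\begin{proposition}\label{prop:lower}
There is a universal constant $c_0>0$ such that, if $x\le x_0$ and $nx\le c_0\Lambda(x)$, then
\[
\P\bigl(F_n(t,x)=0\text{ for some }t\in E\bigr)\ge1/2 .
\]
\end{proposition}

\begin{proof}
If $m\le1/2$, a single $t$ suffices. Let $m>1/2$. Then $\gamma_2(E,d_x)^2\ge(c_0^{-1}-2)m$. Apply Theorem~\ref{thm:MM}(ii) to a finite subset $T$ of $(E,d_x)$ with $\gamma_2(T,d_x)\ge c\gamma_2(E,d_x)$. Since $d_x\le1$, a node at depth $k$ has $r_A\le4^{-k}$. Let $L\ge22$ be a universal constant, to be fixed below, and put
\[
\lambda_A=\Bigl(\frac{\log N_A}{Lm}\Bigr)^{1/2}.
\]
If $c_0$ is small enough in terms of $L$, then $\sum_Ar_A\lambda_A\ge3$ along every branch.

\emph{Pruning.} Going down from the root, at each node with $\lambda_A^2<1/r_A$ we keep only one child and contract the node. This lowers the sum along a remaining branch by at most $\sum_A\sqrt{r_A}\le2$. It preserves the other properties of the tree. So we may assume that
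\begin{equation}\label{eq:pruned}
\lambda_A^2\ge1/r_A\ \text{ at every internal node},\qquad\sum_Ar_A\lambda_A\ge1\ \text{ along every branch}.
\end{equation}

\emph{Comparison.} Put $r_B=0$ if $B$ is a leaf. For a child $B$ of $A$, let $\sigma_B^2=(r_A^2-r_B^2)/(2u^2)$, so that
\begin{equation}\label{eq:sigma}
r_A/(2u)\le\sigma_B\le r_A/u .
\end{equation}
Let $\tau^2=1-r_{A_0}^2/(2u^2)$, where $A_0$ is the root. With independent standard normal variables $g$ and $g_B$, define for each leaf $t$
\[
Y'_t=\tau g+\sum_B\sigma_Bg_B,
\]
where $B$ runs over the nodes other than $A_0$ on the branch ending at $t$. Then $Y'_t$ has variance $1$. If $A$ is the last common ancestor of two leaves $s\ne t$, then $\E(Y'_s-Y'_t)^2=r_A^2/u^2\le d(s,t)^2$. By Theorem~\ref{thm:gordon}, it is enough to find, with probability at least $1/2$, a leaf $t$ with $Y_i'(t)<u$ for all $i\le n$.

\emph{Choice of a branch.} Let the copies $Y_i'$ be built from $g_i$ and $g_{B,i}$, and put $b_i=u-\tau g_i$. Call a child $B$ of $A$ \emph{good} if
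\[
\sigma_Bg_{B,i}<\tfrac12r_Ab_i^+-r_A\lambda_Ab_i^-\quad\text{for all }i\le n .
\]
Suppose that all nodes below the root on the branch ending at $t$ are good. By \eqref{eq:pruned} and $\sum_Ar_A\le4/3$, we then have $\sum_B\sigma_Bg_{B,i}<b_i$, that is, $Y'_i(t)<u$ for all $i$.

Given $(g_i)$, distinct nodes are good independently, with probabilities $p_B$. For $z\ge0$ we have $-\log\Phi(z)\le e^{-z^2/2}$ and $-\log\Phi(-z)\le C(1+z^2)$. By \eqref{eq:sigma} and $\lambda_A\ge1$,
\[
-\log p_B\le C\lambda_A^2\sum_{i\le n}\psi(ub_i),\qquad
\psi(z)=\begin{cases}e^{-z^2/8},&z>0,\\1+z^2,&z\le0.\end{cases}
\]
Since $1/2\le\tau\le1$, the density of $ub_i$ at $z$ is
\[
\frac1{u\tau}\,\phi\Bigl(\frac{u-z/u}\tau\Bigr)\le\frac{2\phi(u)}u\,e^z\le Cxe^z .
\]
Hence $\E\sum_i\psi(ub_i)\le Cm$. By Markov's inequality there is a universal constant $C_3$, not depending on $L$, such that with probability at least $3/4$,
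\[
-\log p_B\le C_3\lambda_A^2m=(C_3/L)\log N_A\quad\text{for every $A$ and every child $B$ of $A$}.
\]
We now fix $L=\max(22,2C_3)$. Condition on values of $(g_i)$ in this event, so that $p_B\ge N_A^{-1/2}$. Starting at the root, move to the first good child as long as there is one. By \eqref{eq:pruned} and $m>1/2$, the conditional probability of stopping at an internal node $A$, once it is reached, is at most
\[
\exp(-\sqrt{N_A})\le\frac2{\log N_A}\le\frac{4r_A}L .
\]
Summing over the depth, we fail to reach a leaf with probability at most $16/(3L)<1/4$. So a leaf with the required property exists with probability at least $9/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Necessity.} Suppose that $v\beta_n$ converges. By Lemma~\ref{lem:red}, $\alpha_n$ converges, $v$ satisfies \eqref{eq:CO2}, and $v(x)\E\sup_tG(t,x)\to0$. By Lemma~\ref{lem:dist}, the $L_2$ distance of $G(\cdot,x)$ is comparable to $(xd_x)^{1/2}$. So Theorem~\ref{thm:MM}(i) gives $\sqrt x\,v(x)\Gamma(x)\to0$.

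Next, let $x=c_0\Lambda(1/n)/(2n)$. By \eqref{eq:crude}, $x\le n^{-1/2}$ for large $n$. Hence $\Lambda(x)\ge\Lambda(1/n)/2$, and Proposition~\ref{prop:lower} applies. With probability at least $1/2$, we have $Q_n(t,1/n)>x$ for some $t$, and then
\[
\|v\beta_n\|_{2/n}\ge n^{-1/2}v(1/n)\bigl(\tfrac12c_0\Lambda(1/n)-1\bigr).
\]
The left side tends to $0$ in probability, and $n^{-1/2}v(1/n)\to0$. Therefore $n^{-1/2}v(1/n)\Lambda(1/n)\to0$. By monotonicity, \eqref{eq:gauss} follows.

\emph{Sufficiency.} By Lemma~\ref{lem:red}, we have to show that \eqref{eq:gauss} makes $v\beta_n$ negligible at the ends. Fix $0<\eta<1$, and put
\[
y_j=2^{-j},\qquad m_j=ny_j,\qquad M_j=\frac1{\sqrt{y_j}\,v(y_j)},\qquad h_j=\frac\eta{\sqrt n\,v(y_j)} .
\]
Then $nh_j=\eta M_j\sqrt{m_j}$, and $M_j$ is non-decreasing. By \eqref{eq:gauss},
\begin{equation}\label{eq:M}
\sqrt{\log j}+\Gamma(y_j)+\Lambda(y_j)=o(M_j).
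\end{equation}
We consider the indices $j\ge j_0$ with $m_j\ge1/2$, where $j_0$ is large and does not depend on $n$. The corresponding intervals $(y_j/2,y_j]$ cover $[1/(n+1),y_{j_0}]$. Let $\Omega_j$ be the event that $|Q_n(t,y)-y|>16h_j$ for some $t\in E$ and $y\in(y_j/2,y_j]$. If no $\Omega_j$ occurs, then $v(y)|\beta_n(t,y)|\le16\sqrt2\,\eta$ for all $t$ and all $y\le y_{j_0}$.

\emph{Case $h_j\le y_j/4$.} Here $y\pm h_j\in[y_j/4,2y_j)$. If $D_n(x)<nh_j$ for each $x\in\{y_j/2,y_j,2y_j\}$, then $F_n(t,y-h_j)<y<F_n(t,y+h_j)$, and $\Omega_j$ does not occur. By Proposition~\ref{prop:upper}(i), \eqref{eq:M} and $m_j\ge1/2$, we have $\E D_n(x)\le nh_j/4$ for these $x$. Take $\lambda=\eta^2M_j^2/64$ in Theorem~\ref{thm:emp}(ii). Then $\sqrt{2nx\lambda}\le nh_j/4$. Also $2\lambda<nh_j/4$, because $\eta M_j\le\sqrt{m_j}/4$ in this case. Thus
\[
\P(\Omega_j)\le3\exp(-\eta^2M_j^2/64).
\]

\emph{Case $h_j>y_j/4$.} Let $x=16h_j>4y_j$. For large $n$ we have $x\le x_0$, uniformly in $j$. If $\inf_tF_n(t,x)\ge x/4$, then both $Q_n(t,y)$ and $y$ lie in $(0,x]$, and $\Omega_j$ does not occur. By \eqref{eq:M}, $nx=16\eta M_j\sqrt{m_j}\ge C_2\Lambda(y_j)\ge C_2\Lambda(x)$. Proposition~\ref{prop:upper}(ii) gives
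\[
\P(\Omega_j)\le2\exp(-\eta M_j\sqrt{m_j}).
\]

The numbers $m_j\ge1/2$ form a geometric progression. So for large $n$,
\[
\sum_j\P(\Omega_j)\le3\sum_{j\ge j_0}\exp(-\eta^2M_j^2/64)+2\sum_{l\ge-1}\exp(-\eta M_{j_0}2^{l/2}).
\]
By \eqref{eq:M}, the right side tends to $0$ as $j_0\to\infty$.
\end{proof}

\section{An example}\label{s:ex}

We return to the example of \cite{Yang}, the copula $X_t=\Phi(B_t/\sqrt t)$ of a Brownian motion $B$ on $[1,2]$. The condition that we obtain is the same for all non-constant Gaussian fields of unit variance on a cube whose $L_2$ distance is H\"older continuous. In particular, it applies to the copula of fractional Brownian motion on $[1,2]$, whatever the Hurst index.

\begin{theorem}\label{thm:ex}
Let $v\in\W$.
\begin{enumerate}[\textup{(}i\textup{)}]
\item Let $Y$ be a centered Gaussian process of unit variance with continuous paths on a compact cube $E\subset\R^k$. Suppose that $d$ is not identically zero, and that $d(s,t)\le K|s-t|^H$ for some $K<\infty$ and $0<H\le1$. Then, for $X_t=\Phi(Y_t)$, the process $v\beta_n$ converges if and only if
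\[
\sqrt x\,v(x)\log\log(1/x)\to0\quad\text{as }x\to0 .
\]
\item For $X_t=\Phi(B_t/\sqrt t)$, $1\le t\le2$, the process $v\alpha_n$ converges only if $xv(x)^2\log(1/x)\to0$ as $x\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Consider the Brownian copula. For $v(x)=x^{-1/2}(\log(1/x))^{-q}$ with $0<q\le1/2$, the process $v\beta_n$ converges and $v\alpha_n$ does not. Together with Corollary~\ref{cor:power}, this shows that neither half of the Chibisov--O'Reilly theorem implies the other in the time dependent setting. By Corollary~\ref{cor:plug}, the empirical process does converge with these weights once they are evaluated at $F_n(t,x)$ instead of $x$. For $v(x)=x^{-1/2}/\log\log(1/x)$, both $v\alpha_n$ and $v\beta_n$ converge at each fixed time, and neither converges uniformly in time.
\end{remark}

Part (ii) rests on a well known estimate for the Ornstein--Uhlenbeck process. We include its short proof.

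\begin{lemma}\label{lem:OU}
For $X_t=\Phi(B_t/\sqrt t)$ and $x\le x_0$,
\[
\P\Bigl(\min_{1\le t\le2}X_t\le x\Bigr)\ge cx\log(1/x).
\]
\end{lemma}

\begin{proof}
Let $Y_t=-B_t/\sqrt t$, and consider the points $t_k=\exp(20k/u^2)$ that lie in $[1,2]$. There are at least $cu^2$ of them. The correlation of $Y_{t_k}$ and $Y_{t_l}$ is $\varrho=\exp(-10|k-l|/u^2)$, and
\[
\frac{1-\varrho}{1+\varrho}=\tanh\bigl(5|k-l|/u^2\bigr)\ge4|k-l|/u^2 .
\]
Considering the sum of the two variables and using \eqref{eq:tail}, we get
\[
\P(Y_{t_k}\ge u,\ Y_{t_l}\ge u)\le\Psi\bigl(u\sqrt{2/(1+\varrho)}\bigr)\le xe^{-2|k-l|}.
\]
Bonferroni's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
(i) Here constants may depend on $Y$. By Dudley's entropy bound, almost all paths are uniformly $d$-continuous, and $\E\sup_{s:|s-t|\le h}|Y_s-Y_t|\le Ch^H$. The function $\rho(s,t)=|s-t|^{H/4}$ is the $L_2$ distance of a fractional Brownian field, so it is a continuous Gaussian distance. We have $\E\sup_{s:\rho(s,t)\le\varepsilon}|X_s-X_t|\le C\varepsilon^4$. By Markov's inequality and Theorem~\ref{thm:KKZ}, $\alpha_n$ converges.

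For $0<r<1$ we have $N(E,d_x^{1/2},r)\le(C\sqrt{\log(1/x)}/r^2)^{k/H}$. By \eqref{eq:entropy}, for small $x$,
\[
\Lambda(x)\le\Gamma(x)^2\le C\log\log(1/x).
\]
On the other hand, fix $t_0\in E$. Since $E$ is connected, $d(t_0,\cdot)$ takes every value in some interval $[0,c]$. So $E$ contains at least $c\sqrt{\log(1/x)}$ points at mutual $d_x$-distance $1$. By \eqref{eq:entropy}, $\Lambda(x)\ge c\log\log(1/x)$. Now apply Theorem~\ref{thm:gauss}.

(ii) Let $x_n=1/(n\log n)$. By Lemma~\ref{lem:OU}, with probability bounded away from $0$ there is a $t$ with $F_n(t,x_n)\ge1/n$. For large $n$ this gives $v(x_n)\alpha_n(t,x_n)\ge v(x_n)/(2\sqrt n)$. If $v\alpha_n$ converges, then it is negligible at the ends, and so $v(x_n)^2/n\to0$. Thus $x_nv(x_n)^2\log(1/x_n)\to0$. Since $v$ is monotone near $0$ and $x_{n+1}/x_n\to1$, the assertion follows.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
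We use two facts from \cite[Section 1.5]{VW}. First, a sequence converges if and only if it is asymptotically tight and its finite dimensional distributions converge. Second, if the limit is centered Gaussian with $L_2$ distance $e$, then the index set is totally bounded for $e$, the limit has uniformly $e$-continuous paths, and the sequence is asymptotically $e$-equicontinuous. Note that $\E(G(t,x)-G(t,y))^2\le|x-y|$. Limits of random quantities below are in outer probability.

We first show that $\alpha_n$ converges if and only if $\beta_n$ does. Let $\beta_n^0(t,y)=\sqrt n(y-Q_n(t,y))$ for $0\le y\le1$, with the conventions $Q_n(t,0)=0$ and $Q_n(t,1+)=1$. Then
\begin{align*}
\alpha_n(t,x-)&\le\beta_n^0(t,y)\le\alpha_n(t,x)&&\text{if }x=Q_n(t,y),\\
\beta_n^0(t,y+)&\le\alpha_n(t,x)\le\beta_n^0(t,y)&&\text{if }y=F_n(t,x).
\end{align*}
Suppose that $\alpha_n$ converges. It is asymptotically equicontinuous in $x$, uniformly in $t$. Since $\alpha_n(t,0+)=\alpha_n(t,1-)=0$, it is negligible at the ends. In the first line above, $|x-y|\le\|\alpha_n\|/\sqrt n\to0$. Hence $\|\beta_n^0-\alpha_n\|\to0$, and then $\|\beta_n-\alpha_n\|\to0$. Applied to finite subsets of $E$, this also shows that the finite dimensional distributions of $\beta_n$ always converge to those of $G$.

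Suppose now that $\beta_n$ converges. Its limit is $G$, so it is asymptotically equicontinuous in $y$, uniformly in $t$. It vanishes near $0$ and $1$, so it is negligible at the ends. The function $Q_n(t,\cdot)$ is constant on $(0,1/(n+1)]$ and on $[n/(n+1),1]$. Hence $\|\beta_n^0-\beta_n\|\to0$. The second line above now gives $\|\alpha_n-\beta_n\|\to0$, as before.

Assume that $\alpha_n$ converges and $v\xi_n$ is negligible at the ends. Then $v\xi_n$ converges on each set $E\times[\delta,1-\delta]$. So it is asymptotically tight, and it converges to $vG$.

Conversely, assume that $v\xi_n$ converges. Since $1/v$ is bounded, $\xi_n$ converges. Hence $\alpha_n$ converges, and the limit of $v\xi_n$ is $vG$. Fix $t$ and put $\kappa_K=4^{-K}v(4^{-K})^2$. The variables $v(4^{-k})G(t,4^{-k})$, $1\le k\le K$, have variances at least $3\kappa_K/4$ and correlations at most $1/2$. So their mutual $L_2$ distances are at least $c\sqrt{\kappa_K}$. Total boundedness gives $\kappa_K\to0$. Sudakov's theorem for sample continuous processes \cite[Corollary 3.19]{LT} then gives $\kappa_K\log K\to0$, which is \eqref{eq:CO2} for $v$.

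In particular, the variance of $v(x)G(t,x)$ tends to $0$ at both ends, uniformly in $t$. So the set $\{(t,x):\min(x,1-x)<\delta\}$ has small $L_2$ diameter when $\delta$ is small. Asymptotic equicontinuity, together with convergence at one point of this set, shows that $v\xi_n$ is negligible at the ends. In the same way, the uniform continuity of the paths of $vG$ gives $\|vG\|_\delta\to0$ almost surely. Since $\E\|vG\|<\infty$, we conclude that $\E\|vG\|_\delta\to0$.
\end{proof}

\end{document}
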